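# The Price of a Constant Resampling Cap in Partial-Feedback Caching

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cache holds $C$ of $N=rC$ files, where $r\ge2$ is an integer. It faces an arbitrary request sequence fixed in advance and sees only its hits. Liu and Zhang estimate popularity in this regime by Geometric Resampling (GR), stopped after $M$ draws. They state a regret bound with bias term $NT/(eM)$ and ask whether it can be improved, since caps independent of the horizon $T$ work well in experiments. We show that this bound is false and determine the true price of the cap. Among all policies whose caching probabilities are nondecreasing in the leads of the GR counters, the least long-run regret per slot is $\Theta\big(\frac rM\ln(1+\frac{\sqrt M}{r})\big)$. It therefore stops growing with the library at order $M^{-1/2}$. For stationary potential-based policies with probabilities bounded away from zero, we also find the leading constant: the optimum is asymptotic to $\pi/\sqrt{6M}$ as $M$ and $r/\sqrt M$ grow. A simple rank-based policy attains these rates. For $r\ge3$, independent exponential, Gaussian or Pareto perturbations lose $\Omega(\min\{1,r/M\})$ per slot under every tuning.**

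***Index Terms*—Online caching, Partial feedback, Geometric resampling, Regret lower bounds**

## I. Introduction

Content popularity changes in ways that are hard to model, which makes caching a natural application of online learning [13]. When every request is visible, Follow-the-Perturbed-Leader (FTPL) [8] achieves $O(\sqrt T)$ regret [4]. Under DNS redirection, however, a cache sees only the requests for files that it holds.

Bura et al. [6] treated this partial-feedback regime for stochastic requests. For arbitrary requests, Liu and Zhang [10] combined FTPL with Geometric Resampling (GR), a procedure due to Neu and Bartók [12]. After a hit, GR redraws the cache until the file reappears, at most $M$ times, and adds the number of draws to the file's counter. Theorem 1 of [10] states that

$$\text{Regret}(T)\le \sqrt T\,\big(C+4CN+C\log (N/C)\big)+\frac{NT}{eM}.\tag{1}$$

Later work on partial observation cites this guarantee [3]. The experiments in [10] show little degradation when $M$ is of order $\sqrt N$, independent of $T$, and sharpening (1) is left there as future work.

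The closest results come from the bandit literature. The bias bound $NT/(eM)$ was proved in [12] for estimates of *losses*. With uncapped GR on losses, heavy-tailed FTPL is minimax optimal for bandits [9] and $m$-set semi-bandits [7]. For $C=1$, exact importance weights give regret $O(\sqrt{T\log N}+N\log T)$ [5]. Estimates of *gains*, such as hits, are known to call for extra exploration [2], [5]. We know of no lower bound on the regret caused by the cap. This leads to the following question: *if the cap is fixed, how much hit ratio must be lost, however the cache is chosen from the counters?*

### A. Contributions

- We give a two-file counterexample to (1). We then prove a lower bound for every *monotone* rule applied to the GR counters. This class includes FTPL with correlated, time-varying perturbations tuned to the horizon.
- We match the bound up to a universal constant with TIER+GR, a policy that explores by rank. Its long-run regret per slot is at most $\pi/\sqrt{6M}$ for every $r$ and $C$.
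- We show that TIER+GR has the optimal leading constant, as $M\to\infty$, among stationary potential-based policies with probabilities bounded away from zero.
- We show that the usual independent perturbations need a cap of order at least $N/C$ to make the loss small.

## II. System Model

The library has $N=rC$ files, with $r\ge2$ an integer, and the cache holds exactly $C$. As in [10], each of the $T$ slots carries at most one request, so a slot may be idle. The sequence is fixed in advance.

Regret is the number of hits of the best fixed set of $C$ files minus the expected number of hits of the policy. Let $R=R(T)$ be its maximum over sequences. Then $R$ also bounds the expected regret against any fixed set on a random sequence drawn independently of the policy. The long-run loss of hit ratio is

$$\text{Loss}=\limsup_{T\to\infty}R(T)/T,$$

with $N,C,M$ fixed. Terms written $o(T)$ refer to this limit.

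A policy keeps counters $X\in\mathbb Z^N$, initially zero. In slot $t$ it draws a cache containing file $i$ with probability $p_{t,i}(X)$. The rule $p_t$ is defined on $\mathbb R^N$ and satisfies $\sum_ip_{t,i}=C$. Suppose the requested file has caching probability $p$. A miss leaves its counter unchanged. A hit adds an independent geometric variable of parameter $p$, truncated at $M$, as in [10, Algorithm 1 and (6)]. The increment $J\in\{0,\dots,M\}$ satisfies

$$\mathbf E J=b(p):=1-(1-p)^M\le\min\{1,Mp\},\qquad \mathbf EJ^2\le 2/p.\tag{2}$$

A counter is always at least the number of hits of its file. The function $1/b$ is convex, and $(1-p)^{-M}\ge1+Mp$ gives

$$p/b(p)\le p+1/M.\tag{3}$$

We consider two classes of policies.

- **Monotone policies.** Each $p_{t,i}(X)$ is a nondecreasing function of the leads $(X_i-X_j)_{j}$. The rule may depend arbitrarily on $t,T,N,C,M$. Examples are FTPL with any joint perturbation law, Follow-the-Regularized-Leader with a strictly convex separable regularizer, and their mixtures with uniform exploration.
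- **Stationary potential policies.** The rule $p$ does not depend on $t$ or $T$, the vector $p(X)$ is a subgradient of a convex function $\Phi$ at $X$ (the viewpoint of [1]), and $\inf_{i,X}p_i(X)>0$.

Our lower bounds concern these classes. They do not apply to policies that store other statistics.

## III. Overview of the Caching Policies

### A. Preliminary: FTPL with GR

The policy of [10] caches the $C$ largest values of $X_i+\sqrt t\,\gamma_i$, with independent standard exponentials $\gamma_i$. It has linear regret for every cap.

**Example 1.** Let $N=2$, $C=1$ and $T=3n$. Request file 1 in the first $n$ slots and file 2 afterwards. Each of the first $n$ requests hits with conditional probability at least $1/2$, so $X_1\ge n/4$ with probability $1-o(1)$. On that event, while $X_2=0$, file 2 is cached with probability at most $e^{-n/(4\sqrt T)}$. With probability $1-o(1)$ it is never hit. The regret is at least $T/3-o(T)$, which contradicts (1) for $M\ge3$.

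The final display in the proof of (1) bounds the policy's hits minus the comparator's hits. That is the negative of the regret.

### B. TIER with GR

Sort the files by decreasing counter, breaking ties by index. *Tier $m$* consists of ranks $(m-1)C+1,\dots,mC$. For $x\in[0,1]$ define

$$a_m(x)=1-\big(1-(1-x)^m\big)^{1/M},\qquad\text{so that}\qquad b(a_m(x))=(1-x)^m .$$

Each $a_m$ decreases from 1 to 0. Hence there is a unique $\lambda=\lambda(r,M)\in(0,1)$ with

$$\lambda=\sum_{m=1}^{r-1}a_m(\lambda).\tag{4}$$

**Algorithm 1** TIER+GR

```
1: X ← 0
2: for t = 1,...,T do
3:    Split the files into tiers according to X
4:    Cache tier 1 with probability 1 − λ,
      and tier m ≥ 2 with probability a_{m−1}(λ)
5:    if a cached file f is requested then
6:       Repeat the draw of line 4 until it contains f, at most M times
7:       Add the number of draws to X_f
8:    end if
9: end for
```

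Since $a_1(\lambda)\le1-\lambda$, the probability $p_k$ of caching rank $k$ is nonincreasing in $k$. The policy is therefore monotone. It is also a stationary potential policy, with $\Phi(X)=\sum_kp_kX_{(k)}$, where $X_{(k)}$ is the $k$-th largest counter.

A file in a low tier is badly undercounted. To keep it there, however, the requests must also raise all the files above it. The probabilities are chosen so that this takes about $1/\lambda$ slots per unit of regret.

**Perturbed version.** A variant gives explicit finite-horizon bounds. Suppose $\lambda\le1/3$; otherwise keep Algorithm 1. Put $\rho_m=\max\{a_{m-1}(\lambda),\lambda/r\}$ for $m\ge2$ and $\rho_1=\rho_2$. These numbers sum to at most $3\lambda$. Cache tier $m$ with probability $\rho_m$. With the remaining probability $\rho_0$, cache the $C$ largest values of $X_i+\eta\gamma_i$ within the first $K$ tiers, where

$$K=\min\{r,\lceil1/\lambda\rceil\},\qquad \eta=\max\big\{M,\sqrt{T/(C\ln r)}\big\}.$$

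GR repeats the whole draw. This policy is also monotone.

## IV. Performance Guarantees

Let

$$\psi=\psi(r,M)=\frac rM\ln\Big(1+\frac{\sqrt M}{r}\Big).$$

For $r\ge\sqrt M$, this is of order $M^{-1/2}$. Below, $c$ denotes a positive universal constant.

**Theorem 1** *Every monotone policy has $\text{Loss}\ge c\,\psi(r,M)$.*

For fixed $N$ and $C$, this lower bound has order $(\ln M)/M$. Thus no monotone rule makes (1) true for all $M$.

**Theorem 2** *TIER+GR satisfies*

$$\text{Loss}\le\lambda\le\min\big\{4\psi,\ \pi/\sqrt{6M}\big\}.\tag{5}$$

*For every $T$, its perturbed version satisfies, with a universal implied constant,*

$$R(T)=O\big(\psi T+\sqrt{CT\ln r}+CM\ln r+N\sqrt M\big).\tag{6}$$

The optimal loss of a monotone policy is therefore $\Theta(\psi)$. In particular, any cap $M\ge\pi^2/(6\varepsilon^2)$ achieves loss at most $\varepsilon$, whatever the library size.

**Theorem 3** *Every stationary potential policy has*

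$$\text{Loss}\ge\lambda-\frac{1+\ln\min\{r,M\}}{M}.\tag{7}$$

*As $M\to\infty$, the optimal loss in this class is $(1-o(1))\lambda$, uniformly in $r$ and $C$. Moreover,*

$$\lambda\sim\frac{(r-1)\ln M}{M}\ \text{ for fixed } r,\qquad \lambda\sim\frac{\pi}{\sqrt{6M}}\ \text{ if } \frac r{\sqrt M}\to\infty .$$

The last theorem shows that retuning the policy of [10] cannot give this performance. Call a continuous law *right-skewed* if, after shifting a median to zero, $\Pr(\xi<-x)\le\Pr(\xi>x)$ for all $x\ge0$. This is van Zwet's condition [14]. It covers symmetric laws and laws with a nonincreasing density on a half-line, including the Gaussian, exponential and Pareto laws.

**Theorem 4** *Let $r\ge3$ and $T\ge1408C$. Suppose slot $t$ caches the $C$ largest values of $X_i+\xi_i$, where the $\xi_i$ are drawn independently from a right-skewed law $F_t$ fixed in advance. Then $R(T)\ge cT\min\{1,r/M\}$.*

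For example, take $M=\lceil\sqrt N\rceil$, $C\le\sqrt N$ and $r\ge3$. All these FTPL policies lose a constant fraction of the slots, whereas TIER+GR has loss $O(N^{-1/4})$.

**Running time.** Resampling is needed only after a hit, and only for the requested file. By (2), the number of redraws per slot is at most 1 in expectation and $M$ in the worst case.

## V. Analysis

We first show how undercounting turns into regret. We then analyze TIER+GR and prove that its constant is optimal. The proofs of Lemma 3, of (6) and of Theorem 4 are in the Appendix.

### A. The lower bound for monotone policies

Write $p_t(U)=\sum_{i\in U}p_{t,i}(X)$. Raising one counter can only lower the probabilities of the other files, by at most 1 in total. Thus $p_t(U)$ is nondecreasing in the counters of $U$ and nonincreasing in the others. Changing one counter changes it by at most 1.

Let $n=\lfloor T/(16C)\rfloor$, $H=4Cn$ and $\sigma=T^{2/3}$. Our sequences begin with a random idle period, given which the requests are independent. By (2) and Azuma's inequality, the following holds with probability $1-o(1)$: in every interval, each counter grows by at most $\sigma$ plus its expected number of requests, given the idle period. The failure of this event and all rounding contribute $o(T)$ below.

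Fix a set $S_0$ of $C$ *leaders*. Let $G_t(x)$ be the value of $p_t(S_0^c)$ when the leaders have counter $x$ and all other files have counter 0. Define the nonincreasing function

$$G(x)=\frac1H\sum_{t=H+1}^{3H}G_t(x).$$

**Lemma 1** $\int_0^{4n}G(x)\,dx\le3R+o(T)$.

**Proof** Stay idle for a number of slots uniform on $\{0,\dots,3H-1\}$, then make $H$ uniform requests from $S_0$. Before request $j$, the leaders have counters at most $j/C+\sigma$. That request therefore misses with probability at least $G_t(j/C+\sigma)/C$.

Its slot $t$ is uniform on $3H$ consecutive slots that include $H+1,\dots,3H$. Every miss counts as regret, so

$$R\ge\frac1{3C}\sum_{j=1}^HG(j/C+\sigma)-o(T).$$

Comparing the sum with an integral proves the claim. ∎

Now fix an integer $1\le k\le r-1$ and a set $A$ of $kC$ non-leaders. Stay idle for a number of slots uniform on $\{H,\dots,2H-1\}$. In *stage 1*, request each leader $n$ times. In *stage 2*, make $Cn/2$ uniform requests from $A$. Let $\bar p$ be the average hit probability in stage 2, and let $\beta$ be the average of $1-\mathbf EJ$ there.

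**Lemma 2**

$$\bar p\le\frac{320R}{kT}+o(1),\qquad \frac RT\ge\frac{\beta}{1728k}-o(1).$$

**Proof** Let $\Lambda(x)$ be the expected number of leaders with counter below $n-x$ after stage 1. Stopping after that stage shows that it has at most $R$ expected misses. Counters dominate hits, so $\int_0^\infty\Lambda\le R$. The nonincreasing function $B=G+\Lambda$ therefore satisfies

$$\int_0^{4n}B(x)\,dx\le4R+o(T).\tag{8}$$

Consider any one of the first $H$ requests that comes after stage 1, and fix $x>0$. Let $U$ be a possibly random set of non-leaders with counters at most $n-2x$. We claim that

$$\mathbf E\,p_t(U)\le B(x).\tag{9}$$

To see this, raise every leader below $n-x$ to that level. Each change lowers $p_t(U)$ by at most 1. Next lower the other leaders to $n-x$, and lower every non-leader above $n-2x$ to $n-2x$. These changes do not decrease $p_t(U)$. Finally, enlarge $U$ to $S_0^c$ and raise all its counters to $n-2x$. The resulting value is $G_t(x)$. The slot $t$ is uniform on $H$ slots within $H+1,\dots,3H$, so $\mathbf EG_t(x)\le G(x)$. This proves (9).

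In stage 2, each file of $A$ has $y=n/(2k)$ expected requests, and its counter stays below $3n/5$ for large $T$. By (8) and (9),

$$\bar p\le\frac{B(n/5)}{kC}+o(1)\le\frac{20R}{kCn}+o(1).$$

This is the first assertion. It also bounds the expected hits of stage 2 by $10R+o(T)$.

Let $D_i=y-X_i$ at the end of stage 2. Since $\sum_{i\in A}\mathbf ED_i=\beta Cn/2$, some fixed $S\subseteq A$ of size $C$ has

$$\sum_{i\in S}\mathbf ED_i\ge\frac{\beta Cn}{2k}.$$

Append uniform requests from $S$. Let $v$ be the expected number of requests received so far by one file of $S$. It starts at $y$ and grows by $1/C$ per request. Stop at $v=n+y/2$, so that fewer than $H$ requests are made in all.

While $v\le n$, the counters in $S$ are at most $v+\sigma$. By (9), the expected hits in this part are at most

$$\int_y^nB\big((n-v)/2\big)\,dv+o(T)\le8R+o(T).$$

At $v=n$, the set $S$ has $Cn$ expected hits. Stage 1 gave the policy at most $Cn$. The regret against $S$ so far is thus at least $-18R-o(T)$.

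At $v=n+s$, each file of $S$ with $D_i\ge2s$ has counter at most $n-s+\sigma$. Apply (9) to these files. Since $D_i\le y$, the expected misses in the last part are, up to $o(T)$, at least

$$\int_0^{y/2}\Big[\sum_{i\in S}\Pr(D_i\ge2s)-B(s/2)\Big]ds\ \ge\ \frac{\beta Cn}{4k}-8R .$$

Hence $27R\ge\beta Cn/(4k)-o(T)$, which is the second assertion. ∎

**Proof of Theorem 1** Write $\ell=\text{Loss}$. Since $\psi\le1$, we may assume $\ell\le1/640$. Jensen's inequality gives $\beta\ge(1-\bar p)^M$, so Lemma 2 yields

$$\ell\ge\frac1{1728k}\,e^{-640M\ell/k}.$$

Thus $z=640M\ell/k$ satisfies $ze^z\ge M/(3k^2)$. Using $e^{2z}\ge1+ze^z$, we get

$$\ell\ge\frac{k}{1280M}\ln\Big(1+\frac M{3k^2}\Big).$$

If $r-1\ge\sqrt M$, take $k=\lceil\sqrt M\rceil$ and use $\psi\le M^{-1/2}$. Otherwise take $k=r-1\ge r/2$ and use $M/k^2\ge\sqrt M/r$. ∎

**Remark 1** *Lemmas 1 and 2 use only that a miss adds nothing, a hit adds between 1 and $M$, and the mean increment is at most 1. For every such estimator, $\beta\ge1-M\bar p$. The same choices of $k$ then give $\text{Loss}\ge c\min\{r/M,M^{-1/2}\}$. This covers exact importance weights clipped at $M$.*

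### B. The loss of TIER+GR

Call a request *crowded* if the requested counter is within distance $M$ of another counter. The randomness of the increments makes such requests rare.

**Lemma 3** *Consider $d$ files, and let the file of rank $k$ be hit with probability $p_k$, where $1>p_1\ge\dots\ge p_d>0$. Update the counters by GR. Among at most $L$ requests, the expected number of crowded ones is $o(L)$, uniformly over initial integer counters and fixed request sequences.*

**Lemma 4** $\lambda\le\min\{4\psi,\pi/\sqrt{6M}\}$.

**Proof** Let $h(x)=-\ln(1-e^{-x})$, a decreasing function with $\int_0^\infty h=\pi^2/6$. Since $a_m(\lambda)\le h(\lambda m)/M$, equation (4) gives

$$\lambda\le\frac1{M\lambda}\int_0^{\lambda r}h(x)\,dx .$$

Hence $\lambda\le\pi/\sqrt{6M}$, which is at most $2\psi$ when $r\ge\sqrt M$.

Now let $r<\sqrt M$, so that $r/M\le2\psi$. We may assume $\lambda\ge r/M$. From $h(x)\le\ln(1+1/x)$ we obtain

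$$\lambda\le\frac rM\Big(1+\ln\Big(1+\frac1{\lambda r}\Big)\Big)\le\frac rM\Big(1+\ln\Big(1+\frac M{r^2}\Big)\Big)\le4\psi.\qquad∎$$

**Proof of (5)** Fix a comparator $S$. Let $p_k$ be the probability of caching rank $k$, and let $w_k=1/b(p_k)$, which is nondecreasing in $k$. For a set $U$ of $u$ files, $s$ of which lie in $S$, define

$$F(U)=\sum_{k=1}^{u}(p_k+\lambda)w_k-\sum_{k=u-s+1}^{u}w_k .$$

We first check that $F\ge0$. Split the ranks $1,\dots,u$ by their residues modulo $C$. Each nonempty class has one rank in each of the tiers $1,\dots,m$, for some $m$. Since $s\le C$, only its last rank can occur in the second sum.

In tier 1 we have $p_k+\lambda=1$ and $w_k\ge1$, which settles $m=1$. In tier $i\ge2$ we have $w_k=(1-\lambda)^{-(i-1)}$. The case $m\ge2$ then follows from

$$1+\lambda\sum_{i=2}^m(1-\lambda)^{-(i-1)}=(1-\lambda)^{-(m-1)} .$$

Next, let $f\notin U$ and $k=|U|+1$. If $f\in S$, adding $f$ to $U$ increases the second sum by $w_k$. Otherwise it shifts that sum by one rank, which does not decrease it. Therefore

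$$F(U\cup\{f\})-F(U)\le\big(p_k+\lambda-\mathbf 1\{f\in S\}\big)w_k.\tag{10}$$

Use the Lovász extension [11] of $F$ as a potential:

$$\Psi(X)=\int_0^\infty F(\{i:X_i>z\})\,dz\ \ge0,\qquad\Psi(0)=0.$$

Consider an uncrowded request for a file $f$ of rank $k$, and let $U$ be the set of files ahead of it. The potential changes by $J\,[F(U\cup\{f\})-F(U)]$. Since $\mathbf EJ=1/w_k$, inequality (10) gives

$$\mathbf 1\{f\in S\}-p_k\le\lambda-\mathbf E\,\Delta\Psi .$$

A crowded request violates this inequality by at most a constant depending on $N,C,M$. Summing and applying Lemma 3 gives $R\le\lambda T+o(T)$. Lemma 4 completes the proof. ∎

Theorem 1 and (5) also show that

$$c\psi\le\lambda\le4\psi.\tag{11}$$

### C. The sharp constant

Fix a stationary potential policy. Since $\Phi$ is convex and Lipschitz, $\phi(x)=\lim_{y\to\infty}\Phi(yx)/y$ exists, locally uniformly. Let $e_j$ be the $j$-th unit vector, and let $g_j$ be the right derivative of

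$$z\mapsto\phi(e_1+\dots+e_{j-1}+ze_j).$$

The function $g_j$ is nondecreasing and takes values in $[\delta,1]$, where $\delta=\inf p_i(X)>0$. Also, $\sum_j\int_0^1g_j=\phi(\mathbf 1)=C$. Put

$$W_j=\int_0^1\frac{dz}{b(g_j(z))}\ \ge1.$$

**Lemma 5** *Request files $1,2,\dots$ in turn, file $j$ exactly $\lfloor yW_j\rfloor$ times. As $y\to\infty$, counter $j$ ends at $y+o(y)$ in probability, and file $j$ has at most $y\big(\int_0^1g_j+1/M\big)+o(y)$ expected hits.*

**Proof** We use induction on $j$. With the other counters fixed, $p_j$ is a subgradient of a convex function of $X_j$. It is therefore nondecreasing and lies between the left and right difference quotients. By the induction hypothesis, its value at $X_j=yz$ tends in probability to $g_j(z)$ at every continuity point $z$.

Choose continuity points $0<z_1<\dots<z_s<1$. By the law of large numbers for bounded martingale differences, the number of requests needed to cross $[yz_i,yz_{i+1}]$ lies, up to $o(y)$, between

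$$\frac{y(z_{i+1}-z_i)}{b(g_j(z_{i+1}))}\quad\text{and}\quad\frac{y(z_{i+1}-z_i)}{b(g_j(z_i))}.$$

Their hit probabilities lie between $g_j(z_i)-o(1)$ and $g_j(z_{i+1})+o(1)$. The two end intervals take at most $y(z_1+1-z_s)/\delta+o(y)$ requests.

Refining the partition shows that the counter reaches $y$ after $yW_j+o(y)$ requests and $y\int_0^1g_j/b(g_j)+o(y)$ hits. The claims follow from $J\le M$, bounded convergence and (3). ∎

**Proof of Theorem 3** Group the files by index into $r$ blocks of size $C$. Let $\bar W_m$ and $\bar g_m$ be the averages of $W_j$ and $\int_0^1g_j$ over block $m$. Then $\sum_m\bar g_m=1$. Put $x=\text{Loss}+1/M$. We may assume $x<\lambda$.

Stop the sequence of Lemma 5 after block $m$, and use that block as the comparator. Dividing by $Cy$ and using $\bar W_i\ge1$ gives

$$\bar W_m\le\sum_{i\le m}\bar g_i+x\sum_{i\le m}\bar W_i.\tag{12}$$

For $m=1$, this implies $\bar g_1\ge1-x$. In general, let $V_m=1+x\sum_{i\le m}\bar W_i$. By (12), $\bar W_m\le V_m$, so $V_m\le V_{m-1}+xV_m$. Hence $\bar W_m\le(1-x)^{-m}$.

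Jensen's inequality gives $\bar W_m\ge1/b(\bar g_m)$. Consequently $\bar g_m\ge a_m(x)$, and

$$x\ge\sum_{m=2}^r\bar g_m\ge\sum_{m=2}^{r}a_m(x)\ge\lambda-\big(a_1(x)-a_r(x)\big).$$

The last step uses $x<\lambda$ and (4). Since $x\ge1/M$,

$$a_1(x)-a_r(x)\le\frac1M\ln\frac{1-(1-x)^r}{x}\le\frac{\ln\min\{r,M\}}M .$$

This proves (7).

If $r\le M^{1/4}$, then $M\psi\ge(r/4)\ln M$. Otherwise $M\psi\ge M^{1/4}\ln2$. By (11), the error term in (7) is therefore $o(\lambda)$ uniformly. The matching upper bound is (5).

For fixed $r$, (11) gives $\lambda=M^{-1+o(1)}$. Each term of (4) is then asymptotic to $(\ln M)/M$.

If $r/\sqrt M\to\infty$, then $\lambda=\Theta(M^{-1/2})$ and $\lambda r\to\infty$. Put $\lambda'=-\ln(1-\lambda)\sim\lambda$. We have $a_m(\lambda)\sim h(\lambda'm)/M$ uniformly in $m$. Thus (4) is a Riemann sum, and $M\lambda^2\to\int_0^\infty h=\pi^2/6$. ∎

In this last limit, the points $(\lambda m,Ma_m)$ approach the curve $e^{-u}+e^{-v}=1$, known as the limit shape of random integer partitions [15].

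## VI. Conclusion

For monotone policies, a fixed resampling cap costs $\Theta(\psi(r,M))$ in long-run hit ratio. This exceeds the bias term of (1) by a logarithmic factor when the library is fixed and $M$ grows. It is far smaller than that term when the library is large. Two questions remain open: the leading constant for policies tuned to the horizon, and the convergence rate of the unperturbed policy.

## Appendix

### A. Proof of Lemma 3

We use induction on $d$. The case $d=1$ is trivial, so let $d\ge2$. Write $\text{osc}(X)=\max_iX_i-\min_iX_i$, and index time by requests.

*Step 1: for each integer $A\ge1$, the expected time spent with $\text{osc}(X)\le A$ is $o(L)$.*

Run two independent copies $X,X'$ from the same state on the same sequence, and let $Y=\text{osc}(X-X')$. If $i$ maximizes $X_i-X_i'$, all its leads are at least as large in $X$ as in $X'$. Hence $X_i-X'_i$ has nonnegative drift. A minimizing coordinate has nonpositive drift. So $Y$ and $Z=(Y-2A)^+$ are submartingales with increments bounded by $M$.

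Call a step from $Z=0$ to $Z\ge1$ an *exit*. Let $u(z)=\sqrt L(1-e^{-z/\sqrt L})$. When $Z>0$, the drift of $u(Z)$ is at least $-M^2/(2\sqrt L)$. When $Z=0$, the value $u(Z)$ cannot fall, and an exit raises it by at least $1/2$. Since $0\le u\le\sqrt L$, the expected number of exits is $O(\sqrt L)$.

Among any $d(4A+1)$ consecutive requests, some file appears at least $4A+1$ times. With probability bounded away from zero, this file always hits in the first copy, while every other request in both copies misses. If $Z=0$ at the start, this forces an exit. It follows that $\sum_t\Pr(Y_t\le2A)=O(\sqrt L)$.

By independence, $\Pr(\text{osc}(X_t)\le A)^2\le\Pr(Y_t\le2A)$. The Cauchy–Schwarz inequality now bounds the required time by $O(L^{3/4})$, uniformly in the initial state and the sequence.

*Step 2: splitting the files.* Fix $\varepsilon>0$. By induction, choose $L_0$ so that every smaller system using consecutive entries of $(p_k)$ has at most $\varepsilon L_0$ expected crowded requests among at most $L_0$ requests.

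Divide the sequence into blocks of length $L_0$, and put $A=dM(L_0+1)$. If a block starts with $\text{osc}(X)>A$, two consecutive counters differ by more than $M(L_0+1)$. The files on the two sides of this gap evolve as separate systems throughout the block. The block then has at most $2\varepsilon L_0$ expected crowded requests.

In every other block, $\text{osc}(X)\le A+ML_0$ throughout. By Step 1, these blocks have expected total length $o(L)$. The total count is at most $2\varepsilon L+o(L)$, and $\varepsilon$ was arbitrary. ∎

### B. Proof of (6)

If $\lambda>1/3$, the bound is trivial by Lemma 4. Otherwise fix a comparator $S$. We bound first the undercounting of $S$, and then the excess of its counters over the policy's hits.

*Undercounting.* Index the weights by tier, $w_m=1/b(\rho_m)$. They are nondecreasing, with $w_1=w_2\le1/(1-\lambda)$ and $w_m\le w_{m-1}/(1-\lambda)$. Hence $w_1-1\le\lambda w_1$, and for $m\ge2$,

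$$w_m-1\le\lambda\sum_{i=2}^mw_i\le\tfrac32\lambda\sum_{i=1}^{m-1}w_i .$$

For every $1\le k\le N$, it follows that

$$\min\{C,k\}\,(w_{\lceil k/C\rceil}-1)\le\tfrac32\lambda\sum_{j=1}^kw_{\lceil j/C\rceil}.\tag{13}$$

Let $f_t$, $m_t$, $P_t$ and $J_t$ be the file, tier, caching probability and increment of request $t$. We have $P_t\ge\rho_{m_t}$, with equality if $m_t>K$. Also, $w_m\le(1-\lambda)^{-1/\lambda}\le4$ for $m\le K$. Thus $\mathbf E\sum_tJ_tw_{m_t}\le4T$.

Let $k(z)$ be the number of final counters that are at least $z$. The $j$-th file to pass level $z$ has rank at least $j$ just before it does so. Therefore

$$\mathbf E\int_0^\infty\sum_{j\le k(z)}w_{\lceil j/C\rceil}\,dz\le4T.\tag{14}$$

The expected undercounting of $S$ is

$$\mathbf E\sum_{f_t\in S}\big(1-b(P_t)\big)\le\mathbf E\sum_{f_t\in S}J_t(w_{m_t}-1).$$

A jump across level $z$ starts at level at least $z-M$, and hence at rank at most $k(z-M)$. At most $\min\{C,k(z)\}$ files of $S$ reach level $z$. Shifting levels by $M$ and applying (13) and (14) bounds the undercounting by

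$$6\lambda T+CMw_r\le6\lambda T+CM+N/\lambda,$$

where the last step uses (3) and $\rho_r\ge\lambda/r$.

*Hits.* We follow the usual potential argument for FTPL [1], [8]. Let $\Phi(X)$ be the expected sum of the $C$ largest perturbed counters within the first $K$ tiers. Then $\sum_{i\in S}X_i\le\Phi(X)$, and

$$\Phi(0)\le\eta\int_0^\infty\min\{C,KCe^{-x}\}\,dx=\eta C(1+\ln K).$$

Let $q_f(X)$ be the probability that this perturbed selection includes $f$. A jump of $f$ raises $\Phi$ by at most $Jq_f(X+Je_f)$.

If $f$ is in the first $K$ tiers, the exponential tail and $\eta\ge M$ give

$$q_f(X+Je_f)\le e^{J/\eta}q_f(X)\le(1+2J/\eta)\,q_f(X).$$

Since $\rho_0q_f\le P_t$, inequality (2) yields $\rho_0\mathbf E\Delta\Phi\le P_t+4/\eta$.

If $f$ is outside those tiers, then $K\ge1/\lambda$. Competing with the best $KC-1$ other files at its present counter, it would be selected with probability at most $1/K$. After the jump, this probability is at most $e/K\le3\lambda$.

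Sum over the requests, and use $1-\rho_0\le3\lambda$ and $\mathbf E\sum_iX_i\le T$. Adding the undercounting gives

$$R\le12\lambda T+\eta C(1+\ln r)+\frac{4T}\eta+CM+\frac N\lambda .$$

By (11), $\lambda=O(\psi)$ and $N/\lambda=O(CM+N\sqrt M)$. Substituting $\eta$ proves (6). ∎

### C. Proof of Theorem 4

Shift each $F_t$ to have median zero, which does not change the policy. Let $n=16\lfloor T/(1408C)\rfloor$, so that $T/176\le Cn\le T/88$. Put $q_t=\Pr_{F_t}(\xi>n/8)$, and let $q$ be a median of $q_1,\dots,q_T$. Unused slots below are idle.

*A large $q$ wastes hits.* In slots with $q_t\ge q$, make $Cn/16$ uniform requests from a set $S$ of size $C$. Each counter has mean at most $n/16$.

Let $U$ count the files of $S$ with $X_i\le n/8$ and $\xi_i\le0$. Then $\mathbf EU\ge C/4$. Let $V$ count the other files with $\xi_j>n/8$. It is binomial, independent of $U$, and has mean at least $(r-1)Cq$. The number of uncached files of $S$ is at least

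$$\min\{U,V\}\ge U\big(1-(1-1/C)^V\big).$$

Each request therefore misses with probability at least $\frac14(1-e^{-(r-1)q})$, and

$$R\ge\frac{Cn}{128}\min\{1,(r-1)q\}.\tag{15}$$

*A small $q$ prevents recovery.* Suppose that $R\le Cn/32$ and $q\le1/(1740M)$. Take disjoint sets $S_1,S_2,S_3$ of size $C$. In slots with $q_t\le q$, make $n$ passes over $S_1$, then $7n$ over $S_2$, then $36n$ over $S_3$.

By stopping the sequence early, we see that the first two stages have at most $R$ and $Cn+R$ expected misses, respectively. The expected number of files in $S_1\cup S_2$ whose counters end below $n/2$ is thus at most

$$\frac{2R}n+\frac{Cn+R}{6.5n}<\frac C4 .$$

With probability at least $1/2$, therefore, at least $3C/2$ files have counters of at least $n/2$. Condition on this event.

A file of $S_3$ with counter at most $n/4$ outscores any given one of these files with probability at most $2q$, by right-skewness. To be cached, it must outscore more than a third of them. By Markov's inequality, this has probability at most $6q$.

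By (2), its counter exceeds $n/4$ during the stage with probability at most $36n\cdot6qM/(n/4)=864qM$. So each request of the third stage hits with conditional probability at most $870qM\le1/2$.

Unconditionally, that stage has at least $9Cn$ expected misses. The regret against $S_3$ is at least $9Cn-8Cn=Cn$, a contradiction. Hence $R>Cn/32$ or $q>1/(1740M)$, and (15) completes the proof. ∎
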